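# LOWER BOUNDS FOR DETERMINISTIC INVARIANCE IN CANONICAL TREE COVER NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

While canonical tree cover neural networks (CTNNs) are invariant in distribution with inexpensive labelers, their deterministic invariance has been obtained by computing a canonical labeling. This looks wasteful, since the trees need only look the same to the network. We prove that in several settings no cheaper method exists. Our results concern CTNNs with stacked injective layers and discrete node features, with invariance required for all parameters. On graphs of maximum degree at most a fixed $\Delta\ge3$, choosing even one spanning tree that makes $2\Delta+5$ layers invariant is equivalent to canonical labeling under linear-time reductions. The construction also gives an unconditional bound: there are cubic $N$-node graphs that the Weisfeiler–Leman test of dimension $\Omega(N)$ cannot distinguish, but that an 11-layer CTNN separates under every choice of trees. Without a degree bound, canonical labeling of all graphs reduces in polynomial time to invariantly covering graphs of arboricity at most $K$ with $K$ trees, for seven layers and every fixed $K\ge2$. It also reduces to making the original greedy cover invariant, whatever the labeler and tie-breaking, for three layers and max pooling.

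## 1 INTRODUCTION

A model on graphs should give the same answer however the nodes are numbered. Message-passing networks have this property by design, and their power is bounded by the 1-dimensional Weisfeiler–Leman (WL) test (Xu et al., 2019). Canonicalization instead converts the graph to a standard representation before encoding it (Kaba et al., 2023). This step can be cheap: sorting nodes by their 1-WL colors, as in Zhang et al. (2018), gives an exactly invariant sequence. Ito, Koutra and Wiens (2026) showed that sequences distort graph distances and introduced CTNNs, which use a cover by spanning trees. They offer two regimes. An inexpensive labeler with random ties gives invariance in distribution, while a canonical labeler such as NAUTY (McKay and Piperno, 2014) gives deterministic invariance. In this work, we ask whether the second guarantee is available at the cost of the first.

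Existing obstructions do not answer this question. Universal invariant models distinguish all graphs (Chen et al., 2019), and a complete polynomial-time invariant yields a canonical form (Gurevich, 1997). But a CTNN that is not given node identifiers need not be complete. If a graph has a unique node adjacent to all others, the star at that node is an invariant choice, and the resulting network is no stronger than 1-WL. Other work concerns the continuity of canonicalizations (Dym et al., 2024) or uses them to overcome the limits of WL (Hordan et al., 2026). We know of no earlier lower bound on the cost of choosing trees invariantly.

Our starting point is that a spanning tree can be forced to break symmetry. To illustrate, consider a $d$-dimensional cube with two opposite corners marked. Its $d$ directions are interchangeable. Yet every spanning tree contains exactly one path between the marked corners, and the order in which that path first uses the directions ranks them. We build graphs in which choices of this kind give every node an identifier that the network can read. Invariance then forces the identifiers to be canonical. Our contributions are as follows:

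- **Bounded Degree: One Tree Is as Hard as a Labeling.** For fixed $\Delta\ge3$ and $2\Delta+5$ layers, any invariant choice of spanning trees on graphs of degree at most $\Delta$ gives a canonical labeling of the same class, with linear overhead.
- **An Unconditional Lower Bound.** No choice of trees makes the outputs of 11-layer CTNNs on cubic graphs a function of the $k$-WL invariant, for any sublinear $k$.
- **Unbounded Degree: Covers Are as Hard as General Canonical Labeling.** We prove this for $K$-tree covers of graphs of arboricity at most $K$, for MSTs guided by any injective node labeler, and, under max pooling, for every greedy cover. At most seven layers are needed.
- **Limits of the Constructions.** Symmetric gadgets in which every tree breaks all symmetry must have size exponential in $\Delta$, and the unconditional separation needs the non-tree edges.

## 2 BACKGROUND AND PRELIMINARIES

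We first fix notation and recall what is known about canonical labeling. We then describe the information a CTNN can compute, which leads to a combinatorial definition of invariance.

### 2.1 NOTATION ON GRAPHS AND LABELINGS

Graphs $G=(V,E,\mathbf X)$ are simple and connected, with $n\ge2$ nodes and $m$ edges. Each node $v$ has a neighborhood $\mathcal N(v)$ and a discrete feature $\mathbf x_v$ stored in $O(1)$ machine words. Isomorphisms preserve features. The arboricity $\Upsilon(G)$ is the least number of forests, or equivalently of spanning trees, that cover $E$.

A *canonical labeling* for a class assigns each graph a bijection $\lambda_G:V\to\{1,\dots,n\}$ such that $G\cong H$ implies $\lambda_G(G)=\lambda_H(H)$. It can be computed in polynomial time at bounded degree (Babai and Luks, 1983) and in quasipolynomial time in general (Babai, 2019). Recent preprints test isomorphism in time $n^{O(\log n)}$ (Hajiaghayi and JafariRaviz, 2026) and $n^{o(\log n)}$ (arXiv:2612.39483). To our knowledge, no polynomial algorithm is known in general, and no near-linear one is known for cubic graphs.

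### 2.2 TREE COVER NETWORKS AND THEIR COLORS

A *selector* is a deterministic algorithm that maps a graph with numbered nodes to a nonempty list $\mathcal T(G)$ of rooted spanning trees. It may use the numbering freely. The network receives the graph, its features and the trees, but no labels computed by the selector.

A CTNN layer combines a bottom-up pass on a tree $T$, a top-down pass on $T$, and message passing on the residual graph $G\setminus T$ (Ito et al., 2026, Section 4.2 and Algorithm 4). We stack these layers, so each reads the combined output of the previous one. As in their expressivity analysis, the encoders may be injective.

**Definition 2.1** (Colors). Let $c_T^0(v)=\mathbf x_v$. The color $c_T^{\ell+1}(v)$ consists of:

1. the isomorphism type of the subtree of $T$ rooted at $v$, with nodes marked by $c_T^\ell$;
2. the sequence of $c_T^\ell$-colors on the path from the root to $v$;
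3. the multiset of $c_T^\ell$-colors of the neighbors of $v$ in $G\setminus T$.

Injective encoders that write to disjoint coordinates compute exactly this information. We use two immediate facts.

- **(F1)** $c_T^{\ell+1}(v)$ determines $c_T^\ell(v)$ and the multiset of $c_T^\ell$-colors on all of $\mathcal N(v)$.
- **(F2)** $c_T^{\ell+1}(v)$ shows whether $v$ is the root. If it is, this color determines the multiset of all $c_T^\ell$-colors.

### 2.3 DETERMINISTIC INVARIANCE

An $L$-layer network applies a node-wise map $\phi$, sums over trees, and pools over nodes:

$$f_\phi(G)=\operatorname*{pool}_{v\in V}\ \sum_{T\in\mathcal T(G)}\phi\big(c_T^L(v)\big),\qquad \operatorname{pool}\in\{\mathrm{sum},\mathrm{mean},\max\}.$$

**Definition 2.2** (Invariant selector). Fix a pooling. A selector is *$L$-invariant* on a class if $f_\phi(G)=f_\phi(H)$ for every real function $\phi$ and all isomorphic $G,H$ in the class.

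We quantify over $\phi$ because trees are selected before training. Results hold for each of the three poolings unless one is specified.

The *palette* $P^L(G)$ is the set of all colors $c_T^L(v)$ with $T\in\mathcal T(G)$ and $v\in V$. Taking $\phi$ to be the indicator of one color shows that an $L$-invariant selector gives isomorphic graphs equal palettes.

Any selector becomes $L$-invariant for all $L$ if its input is first labeled canonically. Each reduction below therefore has a converse.

## 3 LIMITATIONS OF INVARIANT TREE SELECTION AT BOUNDED DEGREE

In this section, we consider graphs of bounded degree, which include molecular graphs. We place no restriction on the number of trees, the edges they cover, or how they are found. We first construct graphs on which every spanning tree identifies every node, and then derive the lower bounds. Proofs appear in Appendix A.

### 3.1 SYMMETRY BREAKING BY CUBE REPLACEMENT

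Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge3$. Its *cube replacement* $Q(G)$ has a *block* $B_v$ for each $v\in V$, consisting of:

- a *port* $(v,u)$ for each $u\in\mathcal N(v)$, with feature $(0,0,\deg v,\mathbf x_v)$;
- two *cubes*, indexed by $i\in\{1,2\}$, with a node $(v,i,S)$ of feature $(i,|S|,\deg v,\mathbf x_v)$ for each nonempty $S\subseteq\mathcal N(v)$.

Two nodes of one cube are adjacent if their sets differ in exactly one element. The port $(v,u)$ is adjacent to $(v,1,\{u\})$, $(v,2,\{u\})$ and $(u,v)$. We call $(v,i,\mathcal N(v))$ the *top* of its cube.

Ports have degree 3, and cube nodes in $B_v$ have degree $\deg v$. Thus $Q(G)$ is connected, has maximum degree at most $\Delta$, and has at most $(2^{\Delta+1}+\Delta)n$ nodes. If $G$ is cubic, then $Q(G)$ is cubic with $17n$ nodes.

**Lemma 3.1** (Every tree identifies every node). *For every rooted spanning tree $T$ of $Q(G)$, the coloring $c_T^{2\Delta+3}$ is injective.*

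One cube in each block avoids the root, and the tree path from its top toward the root orders the ports. That port orders and a distinguished node yield identifiers is a classical idea from anonymous networks (see Angluin, 1980). Gadgets indexed by sets of incident edges go back to Cai, Fürer and Immerman (1992), who use them to hide information from WL.

### 3.2 RUNTIME AND EXPRESSIVITY LOWER BOUNDS

**Theorem 3.2** (Invariant selection is canonical labeling). *Fix $\Delta\ge3$, let $L=2\Delta+5$, and consider graphs of maximum degree at most $\Delta$.*

*(a) If $G\not\cong H$, then $P^L(Q(G))\ne P^L(Q(H))$ under every selector.*

*(b) An $L$-invariant selector for this class yields a canonical labeling for the class. The reduction makes one call on $O(n)$ nodes and uses $O(Kn)$ further time, where $K$ is the number of trees returned.*

The overhead is linear in the selector's output. Hence achieving this invariance within the $O(Km\log n)$ preprocessing time of Ito et al., with $K=O(\log n)$, would canonically label all bounded-degree graphs in time $O(n\log^2n)$. Part (a) gives a bound that needs no computational assumption.

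**Corollary 3.3** (No selector is bounded by sublinear WL). *There is $\varepsilon>0$ such that, for infinitely many $N$, there are two cubic $N$-node graphs that $\lfloor\varepsilon N\rfloor$-WL does not distinguish and whose palettes $P^{11}$ differ under every selector.*

Sorted sequences are invariant because they are functions of the WL invariant. **For these networks, that route is closed at every sublinear level of the WL hierarchy.**

## 4 HARDNESS OF INVARIANT TREE COVERS AT UNBOUNDED DEGREE

The cube replacement is exponential in the degree. To obtain polynomial reductions from all graphs, we use the constraints that a cover must satisfy. We first treat covers with few trees, and then the MST construction of Ito et al.

An *encoding* is a polynomial-time map $G\mapsto F(G)$ that sends isomorphic graphs to isomorphic graphs and has two further properties. First, $F(G)$ contains $V$, whose nodes carry their original features and a reserved tag. Second, $F(G)$ contains *edge markers*: degree-two nodes with a reserved feature, whose pairs of neighbors are exactly the edges of $G$. A tree $T$ of $F(G)$ is *$\ell$-separating* if $c_T^\ell$ is injective on $V$.

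**Lemma 4.1** (Decoding). *Fix $\ell$ and an encoding $F$. Suppose a selector is $(\ell+2)$-invariant on the graphs $F(G)$ and always returns at least one $\ell$-separating tree on them. Then all graphs can be canonically labeled in polynomial time with one call to the selector.*

### 4.1 COVERS WITH THE FEWEST TREES

Ito et al. (Lemma 5.3) cover a graph with $\lceil\Upsilon\ln m\rceil$ trees. Matroid partition improves this to $\Upsilon$ trees in polynomial time (Edmonds, 1965). Making that improvement invariant is hard already at arboricity two.

**Theorem 4.2** (Hardness of $K$-tree covers). *Fix $K\ge2$. Suppose that, on graphs of arboricity at most $K$, a selector is 7-invariant and covers all edges with at most $K$ trees. Then all graphs can be canonically labeled in polynomial time with one call to the selector.*

The proof attaches many identical gadgets to common hubs. Each gadget has so many edges that some tree must connect two hubs through it. That tree cannot use the same edge pattern in another gadget without closing a cycle, so the pattern serves as an identifier.

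### 4.2 COVERS BY MINIMUM SPANNING TREES

The first tree of Ito et al. is an MST for the weights $-(\pi_V(u)+\pi_V(v))$, where $\pi_V$ is a node labeler. One might hope to replace NAUTY by a cheaper labeler that separates all nodes without being canonical.

**Proposition 4.3** (Hardness for injective labelers). *Suppose that, on graphs of arboricity at most two, a selector is 3-invariant and its list contains an MST for these weights for some injective $\pi_V$. Then all graphs can be canonically labeled in polynomial time with one call to the selector.*

The next result allows arbitrary labelers and ties. Call a selector *greedy* if each tree contains as many previously uncovered edges as possible, and the list ends as soon as all edges are covered. With the penalty prescribed by their Lemma 5.3, Algorithm 1 of Ito et al., run to coverage, is greedy for every labeler and tie-breaking rule. Indeed, every uncovered edge is then lighter than every covered edge.

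**Theorem 4.4** (Hardness of greedy covers). *Suppose a greedy selector is 3-invariant on all graphs under max pooling. Then all graphs can be canonically labeled in polynomial time with one call to the selector.*

The hard instances for this theorem are dense. The three reductions also constrain selectors that agree only occasionally.

**Corollary 4.5** (Occasional agreement). *In Theorem 4.2, Proposition 4.3 or Theorem 4.4, let the selector be randomized, run in polynomial time, and satisfy the stated condition on its trees in every run. Replace invariance by the following: for some constant $c$, independent runs on any two isomorphic $N$-node inputs agree in $f_\phi$ for all $\phi$ with probability at least $N^{-c}$. Then graph isomorphism is in $\mathsf{RP}$.*

**Unless graph isomorphism is in $\mathsf{RP}$, efficient selectors of these kinds cannot guarantee even inverse-polynomial agreement between runs.**

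## 5 LIMITS OF THE CONSTRUCTIONS

We now show that two features of the cube replacement are necessary. The first is its size. We use the support method familiar from symmetric circuits (Dawar and Wilsenach, 2020).

**Proposition 5.1** (Small symmetric graphs have symmetric trees). *Let $d\ge16$, and let $\mathbb S_d$ act by automorphisms on a connected graph with fewer than $\binom d{\lfloor d/8\rfloor}$ nodes. Then some nonidentity element of $\mathbb S_d$ preserves a rooted spanning tree.*

Colors are constant on the orbits of such an element. So a gadget that treats $d$ ports symmetrically, and whose ports are separated by every rooted spanning tree, needs $2^{\Omega(d)}$ nodes. Our blocks have $2^{O(d)}$ nodes.

The second feature is the use of residual edges. Zhu (2026) bounds common spanning forests of 1-WL-equivalent graphs. When roots are marked, a short matching argument gives a whole tree.

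**Proposition 5.2** (Common spanning trees). *If 1-WL does not distinguish $G$ with $r$ marked from $H$ with $r'$ marked, then $G$ and $H$ have isomorphic spanning trees rooted at $r$ and $r'$.*

Any two 2-WL-equivalent graphs admit such roots. Corollary 3.3 would therefore fail for a network that sees only the trees.

## 6 CONCLUSION

In this work, we showed that the canonical labeler in deterministic CTNNs cannot be replaced by a substantially cheaper procedure in several settings: arbitrary selectors at bounded degree, $K$-tree covers at arboricity $K$, MSTs from injective labelers, and greedy covers under max pooling. In each case, the trees encode a labeling that the network can read.

Our results are worst-case and use node features and stacked injective layers. They do not cover networks whose tree and residual branches meet only at the output. The time bounds are reductions, so they are conditional on the cost of canonical labeling. It remains open whether a single invariant tree at unbounded degree is as hard as general canonical labeling, and whether the isomorphism type of a spanning tree alone can be chosen invariantly in polynomial time.

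## REFERENCES

- D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.
- L. Babai. Canonical form for graphs in quasipolynomial time. *STOC*, 2019.
- L. Babai and E. Luks. Canonical labeling of graphs. *STOC*, 1983.
- J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.
- Z. Chen, S. Villar, L. Chen, and J. Bruna. On the equivalence between graph isomorphism testing and function approximation with GNNs. *NeurIPS*, 2019.
- A. Dawar and G. Wilsenach. Symmetric arithmetic circuits. *ICALP*, 2020.
- *Deterministic graph isomorphism in $n^{o(\log n)}$ time.* arXiv:2612.39483, 2026.
- J. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.
- N. Dym, H. Lawrence, and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- J. Edmonds. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards*, 69B, 1965.
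- Y. Gurevich. From invariants to canonization. *Bull. EATCS*, 63, 1997.
- M. Hajiaghayi and M. JafariRaviz. Deterministic $n^{O(\log n)}$ graph isomorphism algorithm via inherited decompositions. arXiv:2611.01399, 2026.
- L. Hella. Logical hierarchies in PTIME. *Information and Computation*, 129, 1996.
- S. Hordan, N. Dym, and T. Seppelt. Weisfeiler-Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.
- M. Ito, D. Koutra, and J. Wiens. Canonical tree cover neural networks for expressive and invariant graph learning. 2026.
- S.-O. Kaba, A. Mondal, Y. Zhang, Y. Bengio, and S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023.
- B. McKay and A. Piperno. Practical graph isomorphism, II. *J. Symbolic Computation*, 60, 2014.
- K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- M. Zhang, Z. Cui, M. Neumann, and Y. Chen. An end-to-end deep learning architecture for graph classification. *AAAI*, 2018.
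- J. Zhu. Sharp bounds for common spanning forests under color refinement. arXiv:2610.22909, 2026.

## A MATHEMATICAL PROOFS

### A.1 SYMMETRY BREAKING BY CUBE REPLACEMENT

*Proof of Lemma 3.1.* Call a node *$\ell$-unique* if no other node of its block has the same $c_T^\ell$-color. By (F1), it is then unique at all later layers.

Fix $v$, and let $C$ be a cube of $B_v$ that does not contain the root. Let $i$ be its index. Follow parent pointers from its top $z_0$, and let $z_0,\dots,z_q$ be the nodes visited before first leaving $C$. Write $S_0,\dots,S_q$ for their sets. Only singletons have neighbors outside $C$, so $|S_q|=1$. Note also that a walk starting in $C$ stays in $C$ as long as its nodes have index $i$.

**Step 1: Each $z_j$ is 1-unique.** The color $c_T^1(z_j)$ exhibits a downward path of length $j$ through nodes of index $i$, ending at a top. A node $y\in B_v$ with this color lies in $C$ and has such a path. That path stays in $C$ and so ends at $z_0$. Thus $y$ is the $j$-th ancestor of $z_0$, which is $z_j$.

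**Step 2: Every node of $C$ is $(\Delta+1)$-unique.** Suppose $y\in C$ and $y'\in B_v$ have equal $c_T^{\Delta+1}$-colors. Then $y'\in C$, and their sets $S,S'$ have equal size.

Distances within $C$ are Hamming distances, since one can add elements before deleting any. Take a shortest path in $C$ from $y$ to $z_j$. Its length is at most $\Delta$. Repeated use of (F1) gives a walk from $y'$ whose $s$-th node has the same $c_T^{\Delta+1-s}$-color as the $s$-th node of the path. This walk stays in $C$ and ends at $z_j$ by Step 1. Hence $|S'\triangle S_j|\le|S\triangle S_j|$, and by symmetry

$$|S\triangle S_j|=|S'\triangle S_j|\qquad\text{for }0\le j\le q.$$

If $S_j$ and $S_{j+1}$ differ in $u$, subtracting consecutive equations shows that $S$ and $S'$ agree on $u$. The sequence runs from $\mathcal N(v)$ to a singleton, so this applies to all but at most one $u$. Since $|S|=|S'|$, we get $S=S'$.

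**Step 3: Every node is $(2\Delta+2)$-unique.** The only neighbor of the port $(v,u)$ with index $i$ is $(v,i,\{u\})$. Hence the ports are $(\Delta+2)$-unique. Each singleton of the other cube has its own port as a neighbor, so it is $(\Delta+3)$-unique. A set of size $s\ge2$ is the union of its neighbors of size $s-1$. By induction, the nodes of size $s$ in the other cube are $(\Delta+2+s)$-unique.

**Step 4: Injectivity.** Any two neighbors of a node now have different $c_T^{2\Delta+2}$-colors. Indeed, the neighbors of a cube node lie in one block, and the three neighbors of a port have different features. A path from the root is therefore determined by its sequence of colors. Part 2 of Definition 2.1 makes $c_T^{2\Delta+3}$ injective. $\square$

### A.2 RUNTIME AND EXPRESSIVITY LOWER BOUNDS

*Proof of Theorem 3.2.* Treat the $c_T^{2\Delta+3}$-colors as identifiers. By (F2), the root's $c_T^L$-color gives all $c_T^{2\Delta+4}$-colors. Each of these gives a node's identifier and feature, its parent's identifier, and its neighbors' identifiers. Thus the root color determines the pair $(Q(G),T)$, including the root, up to isomorphism.

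The blocks are the components left after deleting edges between ports, and $(v,u)$ is the only node of $B_v$ adjacent to $B_u$. An isomorphism $Q(G)\to Q(H)$ therefore induces an isomorphism $\theta:G\to H$ and sends $(v,u)$ to $(\theta v,\theta u)$. By induction on $|S|$, it sends $(v,i,S)$ to $(\theta v,i,\theta S)$. Equal palettes share a root color, which proves (a).

For (b), run the selector on $Q(G)$ and process each returned tree $T$ as follows.

1. In each block $B_v$, take the cube of least index that avoids the root, and form $S_0,\dots,S_q$ as in A.1.
2. Order $\mathcal N(v)$ by the first time each element is absent from $S_j$. These times are distinct. At most one element is never absent, and it goes last.
3. Run breadth-first search in $G$ from the node whose block contains the root, scanning neighbors in these orders. Number the nodes as they are discovered.

This takes $O(n)$ time and gives a labeled copy $G_T$ of $G$, written as its features and sorted adjacency lists. By the preceding paragraphs, $G_T$ depends only on the root color. So the set of all $G_T$ is determined by the palette, which is invariant. Return a labeling that gives the lexicographically least $G_T$. $\square$

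*Proof of Corollary 3.3.* We use two published results. First, $(k-1)$-WL fails to distinguish two graphs exactly when Duplicator wins the bijective $k$-pebble game (Cai et al., 1992; Hella, 1996). In each round, Spoiler lifts a pebble pair, Duplicator gives a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator must keep the pebbled map a partial isomorphism. Second, for infinitely many $n$ there are non-isomorphic connected cubic node-colored graphs $G,H$ on $n$ nodes on which Duplicator wins with $\Omega(n)$ pebbles (Cai et al., 1992).

By Theorem 3.2(a), it suffices to turn a winning strategy with $4k$ pebbles on $G,H$ into one with $k$ pebbles on $Q(G),Q(H)$. Duplicator represents a pebble in $B_v$ by four pebbles on $v$ and its neighbors. When Spoiler lifts a pebble, she lifts its four representatives.

For each $v$, she considers placing them on $v$ and then on its three neighbors, answering by her strategy. The first bijection $g:V(G)\to V(H)$ does not depend on $v$. The next three moves give a bijection $\mathcal N(v)\to\mathcal N(g(v))$, and hence a bijection $B_v\to B_{g(v)}$. She plays the union of these block bijections. If Spoiler chooses a node in $B_v$, she adopts the position she considered for $v$.

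All representatives together form a partial isomorphism $\theta$, and each pebbled node of $Q(G)$ is mapped by applying $\theta$ to its entries. This preserves equality, adjacency and features. $\square$

### A.3 COVERS WITH THE FEWEST TREES

*Proof of Lemma 4.1.* For fixed $\ell$, colors can be written in polynomial time as canonical strings, by sorting multisets and the children in each subtree. For each returned $\ell$-separating tree $T$, number $V$ in increasing order of $c_T^\ell$ to obtain a labeled copy $G_T$.

The root's $c_T^{\ell+2}$-color gives the multiset of $c_T^{\ell+1}$-colors. From it we read the $c_T^\ell$-colors on $V$, whether they are distinct, and the pair of colors adjacent to each edge marker. Hence the palette determines the nonempty set of all $G_T$. Return a labeling that gives its least member. $\square$

*Proof of Theorem 4.2.* We construct an encoding of arboricity at most $K$ on which every $K$-tree cover contains a 5-separating tree. Lemma 4.1 then applies.

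**Step 1: Construction.** Let $M=n^K$. Create *hubs* $y_0,\dots,y_{M+1}$ and $a_1,\dots,a_{K-2}$, each with its own feature. For each tuple $t\in V^K$, create *private* nodes $z_{t,1},\dots,z_{t,M}$, where the feature of $z_{t,i}$ records $i$ but not $t$. The *strand* of $t$ consists of:

- the path $y_0,z_{t,1},\dots,z_{t,M},y_{M+1}$;
- the spokes $z_{t,i}y_i$ for $1\le i\le M$;
- all edges $z_{t,i}a_j$.

It has $(M+1)+M+(K-2)M=KM+1$ edges.

Add $V$ and a node $w_t$ for each tuple. Finally, add three kinds of degree-two nodes: a *reader* between $w_t$ and each $z_{t,i}$, a *link* between $w_t$ and each entry $t_k$, and an edge marker for each edge of $G$. Features record the kind of each node, and a link also records $k$. The resulting connected graph has $O(n^{2K})$ nodes and defines an encoding.

**Step 2: Arboricity.** For this step only, number the tuples $1,\dots,M$. If $t$ has number $j$, distribute its path and spokes as follows.

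- Forest 1 receives the path $y_0,z_{t,1},\dots,z_{t,j},y_j$ and the spokes with $i>j$.
- Forest 2 receives the path $z_{t,j},\dots,z_{t,M},y_{M+1}$ and the spokes with $i<j$.

The paths in forest 1 meet only at $y_0$, and those in forest 2 meet only at $y_{M+1}$. The remaining spokes attach leaves, so both are forests. Each reader, link and marker gives one edge to each forest, again as a leaf. The stars at the $a_j$ are the other $K-2$ forests.

**Step 3: Separation.** Let $T_1,\dots,T_K$ cover the graph, repeating trees if necessary. Suppose none is 5-separating. For each $k$, choose distinct $v_k,v_k'\in V$ with equal $c_{T_k}^5$-colors, and set $t=(v_1,\dots,v_K)$.

Some tree $T=T_k$ contains at least $M+1$ edges of the strand of $t$. A forest in the strand with at most one hub per component has at most $M$ edges, since each component has at most as many edges as private nodes. So $T$ contains a path within this strand between two distinct hubs.

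Apply (F1) twice, along the link from $v_k$ to $w_t$. This gives a tuple $t'$ with $t_k'=v_k'$ and $c_T^3(w_{t'})=c_T^3(w_t)$. In particular, $t'\ne t$. Two more applications, along the readers, give

$$c_T^1(z_{t',i})=c_T^1(z_{t,i})\qquad\text{for all }i.$$

The neighbors of a private node have distinct features, so its $c_T^1$-color determines which of its edges lie in $T$. Every strand edge has a private endpoint. Thus $T$ uses corresponding edges in the strands of $t$ and $t'$. It then contains two different paths between the same two hubs, a contradiction. $\square$

### A.4 COVERS BY MINIMUM SPANNING TREES

*Proof of Proposition 4.3.* Start from the node set $V$ and join every pair by $n$ degree-two nodes. These are edge markers if the pair is an edge of $G$, and have another reserved feature otherwise. This is an encoding of arboricity at most two.

The unique lightest edge at each degree-two node leads to its neighbor with the larger label, so it lies in every MST. These edges account for all but $n-1$ edges of the tree. Hence a node of $V$ whose label exceeds exactly $j$ other labels on $V$ has tree degree between $nj$ and $nj+n-1$. These intervals are disjoint. All nodes of $V$ have the same total degree, so their residual degrees differ. The MST is therefore 1-separating, and Lemma 4.1 applies. $\square$

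*Proof of Theorem 4.4.* We force the trees to be pairwise distinguishable, and then name each node by its depths in them.

**Step 1: Construction.** Build $D(G)$ from a complete graph on $V$, retaining the original features. For each ordered pair $(u,v)$ with $uv\in E$, add a path $u,a_{uv},b_{uv},v$. Add a node $o$ adjacent to all of $V$. Features record whether a node is in $V$, is an $a$-node, or is a $b$-node.

Let $m_0$ be the number of edges so far. Attach a *clock*: a complete graph on $o$ and $2m_0-1$ new nodes, each of its nodes having its own feature. Isomorphic graphs have isomorphic images under $D$.

**Step 2: The trees have distinct stamps.** Since $o$ is a cut node, a spanning tree consists of independent choices on the clock and on the rest. A greedy tree therefore covers a new edge on each side that still has one.

The rest is covered within $m_0$ rounds. The clock has $m_0(2m_0-1)$ edges and each tree contains $2m_0-1$ of them, so it needs at least $m_0$ rounds. Thus the list ends exactly when the clock is covered, and every tree contains a new clock edge. Consequently the *stamps* $s(T)$, the sets of clock edges in the trees, are pairwise distinct. The root's $c_T^1$-color determines $s(T)$, and so does every node's $c_T^2$-color.

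**Step 3: Names and histories.** For $v\in V$, define

$$\operatorname{name}(v)=\Big(\mathbf x_v,\ \{(s(T),\operatorname{depth}_T(v)):T\in\mathcal T(D(G))\}\Big).$$

Distinct $u,v\in V$ are adjacent in $D(G)$, and hence in some tree. Their depths in that tree differ, so names are distinct.

Let $K$ be the number of trees. The *history* of a node $y$ is $h(y)=\{c_T^3(y):T\in\mathcal T(D(G))\}$. By Step 2, it has exactly $K$ elements. By (F1), the color $c_T^3(a_{uv})$ determines $s(T)$ and the features and depths of $u$ and $v$, in this order. So $h(a_{uv})$ determines $(\operatorname{name}(u),\operatorname{name}(v))$.

**Step 4: The set of histories is invariant.** Let $G\cong H$. Taking $\phi\equiv1$ shows that the lists for $D(G)$ and $D(H)$ have the same length $K$. Now let $\phi$ be the indicator of a history $h$ occurring in $D(G)$. Under max pooling, $f_\phi(D(G))=K$, so $f_\phi(D(H))=K$. Some node of $D(H)$ therefore has all its $K$ distinct colors in $h$, and its history is $h$. By symmetry, the two sets of histories agree.

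Hence $G$ and $H$ have the same edge list when nodes are written by name. Every node lies on an edge, and names include features. Numbering nodes by sorted names is thus a canonical labeling. It takes polynomial time, since $K$ is at most the number of edges of $D(G)$. $\square$

*Proof of Corollary 4.5.* Each reduction returns a labeled copy of its input in every run. Its proof shows that two runs return the same copy whenever their outputs $f_\phi$ agree for all $\phi$. Run it independently on $G$ and $H$, and accept if the copies are equal. Non-isomorphic graphs are never accepted. Isomorphic graphs are accepted with inverse-polynomial probability, which repetition raises to $1/2$. Disconnected inputs are handled by first adding a universal node with a new feature. $\square$

### A.5 LIMITS OF THE CONSTRUCTIONS

*Proof of Proposition 5.1.* Let $k=\lfloor d/8\rfloor$. We use the following case of Dixon and Mortimer (1996, Theorem 5.2B). For $d\ge16$, a subgroup of $\mathbb S_d$ of index less than $\binom dk$ preserves some set $U$ with $|U|<k$ and contains every even permutation fixing $U$ pointwise. By the orbit–stabilizer theorem, this gives such a set $U_x$ for the stabilizer of each node $x$.

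Choose a prime $p$ with $k<p<2k$ and a $p$-cycle $\sigma$. Then $\sigma$ is even, and its set $Z$ of fixed points has size at least $6k$. If $\sigma$ fixes $x$, then $U_x\subseteq Z$, because $U_x$ is $\sigma$-invariant and smaller than $p$. Conversely, if $g(U_x)\subseteq Z$, then $\sigma$ fixes $gx$, because $g^{-1}\sigma g$ is even and fixes $U_x$ pointwise. In particular, $\sigma$ has fixed nodes.

We show that the fixed nodes induce a connected subgraph. Let $x_0,\dots,x_q$ be a path between two of them, and set $W=U_{x_0}\cup U_{x_q}\subseteq Z$. Starting with $g_0=\mathrm{id}$, choose even permutations $g_j$ that fix $W$ pointwise, map $U_{x_j}$ into $Z$, and agree with $g_{j-1}$ on $U_{x_{j-1}}$. This is possible because fewer than $4k$ values are prescribed, and two other points can correct the parity. Since $g_jx_{j-1}=g_{j-1}x_{j-1}$, the nodes $g_jx_j$ form a walk of fixed nodes from $x_0$ to $x_q$.

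Take a rooted spanning tree of the fixed nodes. While nodes are missing, choose an edge from the tree to a missing node and add all its images under powers of $\sigma$. Since $p$ is prime, this attaches $p$ distinct new leaves. The final tree and its root are preserved by $\sigma$. $\square$

*Proof of Proposition 5.2.* Refine the two marked graphs jointly to their stable 1-WL coloring. Corresponding classes have equal size, and a node's class determines its distance from the root. We build a color-preserving bijection $\beta$ and the two trees class by class, in order of distance, starting with $\beta(r)=r'$.

Let $W,W'$ be the next corresponding classes. Choose corresponding classes $U,U'$ that are adjacent to them and one step closer to the roots. By stability, there are $a,b\ge1$ such that each node of $W$ has $a$ neighbors in $U$ and each node of $U$ has $b$ neighbors in $W$. The same numbers apply to $W',U'$.

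Form a bipartite multigraph on $W,W'$ with one edge $ww'$ for each $u\in U$ such that $u$ is adjacent to $w$ and $\beta(u)$ is adjacent to $w'$. It is $ab$-regular, so it has a perfect matching by Hall's theorem. For each matching edge, set $\beta(w)=w'$ and make the associated $u$ and $\beta(u)$ the parents of $w$ and $w'$. At the end, $\beta$ is an isomorphism of rooted spanning trees. $\square$
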